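# On the powers for which pseudoposteriors are consistent

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let the true density belong to the Kullback-Leibler support of the prior. We ask for which powers $\alpha>0$ of the likelihood the pseudoposterior distributions are strongly Hellinger consistent. When the true distribution has no atoms, the possible sets of such powers are exactly the $F_{\sigma\delta}$ sets containing $(0,1)$. In particular, the Bayesian power $\alpha=1$ can be the only one that fails. If the ratios of the densities to the true density are uniformly bounded in $L^p$, $p>1$, exactly one more restriction appears: the consistent powers below $p$ form an interval. Under this bound, a power below $p$ is consistent if and only if the Kullback-Leibler divergence of the pseudoposterior from the prior is almost surely $o(n)$.

**Keywords:** Hellinger consistency, pseudoposterior distribution, likelihood power, data tracking.

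**AMS classification:** 62G07, 62G20, 62F15.

## 1 Introduction

By the theorem of Schwartz (1965), a posterior distribution is weakly consistent at every density in the Kullback-Leibler support of the prior. Barron et al. (1999) showed by an example that Hellinger consistency can fail there. Sufficient conditions for Hellinger consistency were given in that paper, by Ghosal et al. (1999), by Walker (2004) and recently by Bariletto and Walker (2026). Exponential consistency was characterized by Barron (1988) and by Xing and Ranneby (2008b).

Walker and Hjort (2001) proposed instead to raise the likelihood to a power $\alpha$. For $0<\alpha<1$ the support condition alone then gives consistency; see Zhang (2006), Xing and Ranneby (2008a) and Bhattacharya et al. (2019). Powers above one are also in use, for example in data cloning (Lele et al., 2007). General powers have been studied under regularity conditions on the model by Miller (2021) and Ray et al. (2026).

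Xing and Ranneby (2008a) work on both sides of $\alpha=1$. They prove that every power below one is consistent, and they deduce consistency of the ordinary posterior from a growth condition at a power above one. Both results suggest that good behaviour passes from larger powers to smaller ones, so that each prior should have a critical power. This leads to our question: *for a fixed prior and a fixed true density, what can the set of consistent powers be?* We know of no earlier description of this set.

Let $\mathbb F$ be the space of probability densities with respect to a $\sigma$-finite measure $\mu$ on a Polish space $\mathbb X$, with jointly measurable versions $f(x)$. The observations $X_1,X_2,\ldots$ are independent with density $f_0$ and distribution $F_0$, and $E$ denotes expectation under their law. Put
$$H(f,g)^2=\int(\sqrt f-\sqrt g)^2\,d\mu,\qquad K(f,g)=\int f\log\frac fg\,d\mu,\qquad \|h\|_\alpha=\Big(\int|h|^\alpha\,dF_0\Big)^{1/\alpha},$$
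and $A_\varepsilon=\{f:H(f_0,f)\ge\varepsilon\}$. Recall that $H^2\le K$. The density $f_0$ lies in the Kullback-Leibler support of a prior $\Pi$ if every set $N_\delta=\{f:K(f_0,f)<\delta\}$, $\delta>0$, has positive prior mass. With $R_n(f)=\prod_{i\le n}f(X_i)/f_0(X_i)$, define
$$Z_n(\alpha,A)=\int_AR_n(f)^\alpha\,\Pi(df),\qquad Z_n(\alpha)=Z_n(\alpha,\mathbb F),\qquad Q_n^\alpha(A)=\frac{Z_n(\alpha,A)}{Z_n(\alpha)} .$$
The ordinary posterior is $\Pi_n=Q_n^1$.

We call $\alpha>0$ *consistent* if, almost surely, $0<Z_n(\alpha)<\infty$ for all large $n$ and $Q_n^\alpha(A_\varepsilon)\to0$ for every $\varepsilon>0$. The last requirement is equivalent to
$$e_n(\alpha):=\int H(f_0,f)^2\,Q_n^\alpha(df)\to0 .$$
Let $\mathcal C(\Pi)$ be the set of consistent powers. For $1<p\le\infty$ we use the following condition.

$(M_p)$ There is a constant $M$ such that $\Pi$-almost every $f$ vanishes where $f_0$ does and satisfies $\|f/f_0\|_p\le M$.

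By convention, every prior satisfies $(M_1)$. An $F_{\sigma\delta}$ set is a countable intersection of countable unions of closed sets.

For nonatomic $F_0$ and each $1\le p\le\infty$, we determine all sets $\mathcal C(\Pi)$ that arise under the support condition and $(M_p)$. They are the $F_{\sigma\delta}$ sets that contain $(0,1)$ and meet $(0,p)$ in an interval. Section 2 proves that these properties are necessary, and Section 3 constructs the priors. In Section 4 we show, under $(M_p)$ with $p>1$, that consistency below $p$ is decided by a statistic which does not involve $f_0$.

## 2 Restrictions on the consistent powers

We first collect some known estimates, arranged so that one null set serves all powers. Part (a) is a form of Lemma 4 of Barron et al. (1999). Part (c) is the Hölder argument of Xing and Ranneby (2008a), applied along a sample path.

**Lemma 1.** *Let $f_0$ be in the Kullback-Leibler support of $\Pi$. Outside one null set the following hold.*

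(a) *For all $a,\delta>0$ and all large $n$, we have $Z_n(\alpha)\ge e^{-n\alpha\delta}$ for every $\alpha\ge a$.*

(b) *$n^{-1}\log Z_n(1)\to0$.*

(c) *If $\alpha\ge1$ and $n^{-1}\log Z_n(\alpha)\to0$, then $Q_n^\beta(A_\varepsilon)\to0$ exponentially fast for all $0<\beta<\alpha$ and $\varepsilon>0$.*

*Proof.* It is enough to treat rational $a,\delta,\varepsilon$. The function $\zeta(x)=\int\log\{f(x)/f_0(x)\}\,\Pi(df\mid N_\delta)$ has $F_0$-mean greater than $-\delta$. By Jensen's inequality and the strong law,
$$Z_n(a)\ge\Pi(N_\delta)\exp\Big(a\sum_{i\le n}\zeta(X_i)\Big)\ge e^{-na\delta}$$
for large $n$. Since $Z_n(\alpha)^{1/\alpha}$ is nondecreasing in $\alpha$, this proves (a).

Next, $EZ_n(1)\le1$ and $EZ_n(\frac12,A_\varepsilon)\le e^{-n\varepsilon^2/2}$. Markov's inequality and the Borel-Cantelli lemma give $Z_n(1)\le n^2$ and $Z_n(\frac12,A_\varepsilon)\le e^{-n\varepsilon^2/4}$ for large $n$. The first bound and (a) give (b).

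For $\beta\le\frac12$ we have $Z_n(\beta,A_\varepsilon)\le Z_n(\frac12,A_\varepsilon)^{2\beta}$. For $\beta=\theta/2+(1-\theta)\alpha$ with $0<\theta<1$ we have $Z_n(\beta,A_\varepsilon)\le Z_n(\frac12,A_\varepsilon)^\theta Z_n(\alpha)^{1-\theta}$. In both cases the right side is exponentially small, and (c) follows from (a). □

We also need an interpolation inequality. Suppose that $f$ satisfies the requirements of $(M_p)$, and let $1\le\gamma<p$. Define $\theta\in(0,1]$ by $1/\gamma=\theta+(1-\theta)/p$. Since $\|f/f_0-1\|_1\le2H(f_0,f)$ and $\|f/f_0-1\|_p\le M+1$,
$$\log\|f/f_0\|_\gamma\le\|f/f_0-1\|_\gamma\le c_\gamma H(f_0,f)^\theta,\qquad c_\gamma=2^\theta(M+1)^{1-\theta}.\tag{1}$$

**Theorem 1.** *Let $f_0$ be in the Kullback-Leibler support of $\Pi$.*

(i) *$\mathcal C(\Pi)$ is an $F_{\sigma\delta}$ set containing $(0,1)$.*

(ii) *Suppose that $(M_p)$ holds with $p>1$, at least for the restriction of $\Pi$ to some Hellinger ball around $f_0$. If $1\le\alpha<p$ and $\alpha\in\mathcal C(\Pi)$, then almost surely $n^{-1}\log Z_n(\alpha)\to0$ and $Q_n^\beta(A_\varepsilon)\to0$ exponentially fast for all $0<\beta<\alpha$ and $\varepsilon>0$. In particular, $\mathcal C(\Pi)\cap(0,p)$ is an interval.*

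*Proof.* (i) The inclusion of $(0,1)$ is Theorem 2 of Xing and Ranneby (2008a). It also follows from Lemma 1(b) and (c).

Let $P$ be the set of powers $\alpha$ such that, almost surely, $Z_n(\alpha)<\infty$ for all large $n$. Since $x^\beta\le1+x^\alpha$ for $\beta\le\alpha$, the set $P$ is an interval containing $(0,1]$.

Fix $b\in P$. For $0<\alpha\le b$, put $\tilde e_n(\alpha)=e_n(\alpha)$ if $0<Z_n(b)<\infty$, and $\tilde e_n(\alpha)=0$ otherwise. These functions take values in $[0,2]$ and are continuous on $(0,b]$ by dominated convergence. By Fatou's lemma,
$$\phi_m(\alpha)=E\sup_{n\ge m}\tilde e_n(\alpha)$$
is lower semicontinuous. A power $\alpha\le b$ is consistent exactly when $\phi_m(\alpha)$ decreases to zero. Therefore
$$\mathcal C(\Pi)\cap(0,b]=\bigcap_l\bigcup_m\{\alpha\in(0,b]:\phi_m(\alpha)\le1/l\}$$
is an $F_{\sigma\delta}$ set. Choose $b_j\in P$ with $\bigcup_j(0,b_j]=P$. Then
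$$\mathcal C(\Pi)=P\cap\bigcap_j\Big(\big(\mathcal C(\Pi)\cap(0,b_j]\big)\cup(b_j,\infty)\Big)$$
is also $F_{\sigma\delta}$.

(ii) For small $\eta>0$, inequality (1) with $\gamma=\alpha$ gives $EZ_n(\alpha,\mathbb F\setminus A_\eta)\le\exp(n\alpha c_\alpha\eta^\theta)$. By consistency and the Borel-Cantelli lemma, almost surely
$$Z_n(\alpha)\le2Z_n(\alpha,\mathbb F\setminus A_\eta)\le2n^2\exp(n\alpha c_\alpha\eta^\theta)$$
for all large $n$. Let $\eta\downarrow0$ along a sequence and apply Lemma 1(a) and (c). □

Under the hypothesis of (ii), the interval $\mathcal C(\Pi)\cap(0,p)$ therefore has right endpoint
$$\sup\{\alpha<p:\ n^{-1}\log Z_n(\alpha)\to0\text{ almost surely}\}.$$
So below $p$ there is a critical power. It is determined by the growth of the same kind of integral as in Theorem 1 of Xing and Ranneby (2008a).

## 3 Priors with prescribed consistent powers

Our main result shows that Theorem 1 lists all the restrictions.

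**Theorem 2.** *Suppose that $F_0$ has no atoms, and let $1\le p\le\infty$. Let $S\subset(0,\infty)$ be an $F_{\sigma\delta}$ set such that $(0,1)\subset S$ and $S\cap(0,p)$ is an interval. There is a discrete prior $\Pi$ with the following properties.*

(i) *$f_0$ is in its Kullback-Leibler support, $(M_p)$ holds with $M=5$, and $f\ge f_0/3$ for $\Pi$-almost every $f$.*

(ii) *Almost surely, $0<Z_n(\alpha)<\infty$ for all $n$ and all $\alpha>0$.*

(iii) *Outside one null set, $e_n(\alpha)\to0$ for every $\alpha\in S$, while for every $\alpha\notin S$ there are $\varepsilon>0$ and a nonrandom subsequence along which $\liminf Q_n^\alpha(A_\varepsilon)\ge1/5$.*

Thus at powers outside $S$ the pseudoposterior is well defined and is not even consistent in probability.

The prior will be a mixture of blocks. Each block contains wrong densities which gain weight once $\alpha$ passes a first threshold. It also contains densities very near $f_0$ which overtake them once $\alpha$ passes a second threshold. The block therefore does harm only on an interval of powers.

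The next lemma chooses these intervals. It is in the spirit of the theorem of Hahn (1919) and Sierpiński (1921) that the convergence sets of sequences of continuous functions are the $F_{\sigma\delta}$ sets.

**Lemma 2.** *Let $S$ and $p$ be as in Theorem 2. There are integers $i_k\ge0$, called levels, and numbers $r_k<s_k<t_k<u_k\le\infty$, $k\ge1$, such that $s_k\ge1$, $u_k\ge p$, $t_k-s_k\to0$, and $r_k\ge1$ whenever $s_k>1$. Moreover:*

(a) *if $\alpha\notin S$, then $\alpha\in[s_k,t_k]$ for infinitely many $k$ of some one level;*

(b) *if $\alpha\in S$ and $\alpha\ge1$, then $\alpha\in(r_k,u_k)$ for only finitely many $k$ of each level.*

*Proof.* Put $T=(0,\infty)\setminus S$. If $T\cap[1,p)$ is not empty, it equals $[a,p)$ or $(a,p)$ for some $a\ge1$. Take nondegenerate compact intervals $[s,t]$ increasing to this set, and give them level $0$ and $u=p$. For the $m$th interval take $r=a-1/m$ in the first case and $r=a$ in the second.

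If $p<\infty$, write
$$T\cap[p,\infty)=\bigcup_{i\ge1}\bigcap_{m\ge1}U_{im},$$
where the sets $U_{im}\subset\mathbb R$ are open and decrease in $m$. In each component of each $U_{im}$, choose a strictly increasing sequence $(x_j)_{j\in\mathbb Z}$ tending to the two endpoints. For each $j$ with $x_{j+1}>p$, give level $i$ to
$$(r,s,t,u)=\big(x_{j-1},\ \max(x_j,p),\ x_{j+1},\ x_{j+2}\big).$$
For fixed $i$ and $m$, the intervals $[s,t]$ cover $U_{im}\cap[p,\infty)$. The intervals $(r,u)$ lie in $U_{im}$, and no point belongs to more than three of them. Hence (a) and (b) hold.

Add the quadruple $(0,1,2,\infty)$ once at each level, so that the family is countably infinite, and enumerate it. Cut the $k$th interval $[s,t]$ into finitely many pieces of length at most $1/k$, keeping $r$, $u$ and the level, and renumber. Finally replace $r$ by $\max(r,1)$ whenever $s>1$. These changes preserve (a) and (b). □

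The blocks are made of random step densities, a variant of those in the counterexample of Barron et al. (1999). Since $F_0$ has no atoms, there are measurable functions $y,z:\mathbb X\to[0,1)$ and $\xi:\mathbb X\to\{-1,1\}$ which are independent and uniformly distributed under $F_0$.

Let $w$ be a positive function on the cyclic group $\mathbb Z_q$ with average one, and let $\|w\|_\alpha$ refer to the uniform distribution on $\mathbb Z_q$. For an integer $D$ and $\tau=(\tau_0,\ldots,\tau_{D-1})\in\mathbb Z_q^D$, put
$$h_\tau(x)=w\big(\lfloor qz(x)\rfloor+\tau_{\lfloor Dy(x)\rfloor}\big),\qquad Y_n(\alpha)=q^{-D}\sum_\tau\prod_{i\le n}h_\tau(X_i)^\alpha .$$
Under $F_0$, each $h_\tau$ has the distribution of $w$ and is independent of $\xi$. Consequently $Y_n(\alpha)/\|w\|_\alpha^{n\alpha}$ is a nonnegative martingale with mean one.

If the integers $\lfloor Dy(X_i)\rfloor$, $i\le N$, are distinct, the average over $\tau$ factorizes. Hence, with probability at least $1-N^2/D$,
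$$Y_n(\alpha)=\|w\|_\alpha^{n\alpha}\qquad\text{for all }n\le N\text{ and all }\alpha>0.\tag{2}$$

*Proof of Theorem 2.* Take the sequence given by Lemma 2.

*Step 1: the blocks.* Put $\lambda_k=1/(8+i_k)$, and let $w_k$ take the values $1\pm\lambda_k$ on $\mathbb Z_2$. The norm $\|w_k\|_\alpha$ is strictly increasing in $\alpha$. Put $\kappa_k=0$ if $s_k=1$, and otherwise
$$\kappa_k=\tfrac12\big(\log\|w_k\|_{r_k}+\log\|w_k\|_{s_k}\big).$$
Let $\delta_k=(1-e^{-2\kappa_k})^{1/2}$ and $g_k=(1+\delta_k\xi)f_0$. Then $K(f_0,g_k)=\kappa_k\le\lambda_k$ and $\delta_k^2\le2\lambda_k\le1/4$.

For a large integer $q$, define $v_k$ on $\mathbb Z_q$ by
$$v_k=1-\eta+\eta q\,1_{\{0\}},\qquad \eta=4q^{1/u_k-1},$$
where $1/\infty=0$. As $q\to\infty$ we have $\eta\to0$ and
$$1\le\|v_k\|_{t_k}\le1+4q^{1/u_k-1/t_k}\to1 .$$
Once $\eta<1$, we also have
$$4\le\|v_k\|_{u_k}\le5.\tag{3}$$
Fix $q$ so large that $\eta\le2^{-k}$ and
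$$\begin{cases}\log\|v_k\|_{t_k}<\log\|w_k\|_{s_k}-\kappa_k,&\text{if }s_k>1,\\[2pt] \|v_k\|_\alpha\le\|w_k\|_\alpha\ \text{ for }1\le\alpha\le t_k,&\text{if }s_k=1.\end{cases}\tag{4}$$
The second line can be achieved by convexity of $\alpha\mapsto\alpha\log\|\cdot\|_\alpha$. Indeed, $\alpha\log\|w_k\|_\alpha$ is at least $\alpha-1$ times the average of $w_k\log w_k$, which is positive. On $[1,t_k]$, the function $\alpha\log\|v_k\|_\alpha$ is at most $\alpha-1$ times $t_k\log\|v_k\|_{t_k}/(t_k-1)$, which tends to zero with $1/q$.

Let $\Lambda_k$ be the distribution of $g_kh_\tau$ for uniform $\tau$, where $h_\tau$ is built from $w_k$ and an integer $D_k$. Let $\Gamma_k$ be the distribution of $f_0h_\tau$, where $h_\tau$ is built from $v_k$ and an integer $D_k'$. The integers $D_k,D_k'$ are chosen in Step 2. The $k$th block consists of the finitely many atoms of these two measures, none of which equals $f_0$.

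An atom $f$ of $\Lambda_k$ satisfies
$$f_0/3\le f\le2f_0,\qquad \lambda_k/3\le H(f_0,f)\le2\sqrt{\lambda_k}.\tag{5}$$
For the lower bound on $H$, independence shows that $H^2$ is at least the average of $(\sqrt{w_k}-1)^2$. For the upper bound, use $H^2\le\|f/f_0-1\|_2^2=(1+\delta_k^2)(1+\lambda_k^2)-1$.

By (3) and $p\le u_k$, an atom $f$ of $\Gamma_k$ satisfies
$$f\ge(1-2^{-k})f_0,\qquad H(f_0,f)^2\le K(f_0,f)\le2^{1-k},\qquad\|f/f_0\|_p\le5.\tag{6}$$

Write
$$L_k(n,\alpha)=\int R_n^\alpha\,d\Lambda_k,\qquad G_k(n,\alpha)=\int R_n^\alpha\,d\Gamma_k.$$
If $s_k=1$, put $\rho_k=1$. If $s_k>1$, choose $\rho_k\in(0,1]$ such that, for every value of $D_k$, with probability at least $1-2^{-k}$,
$$\rho_kL_k(n,\alpha)\le2^{-k}\qquad\text{for all }n\text{ and all }1\le\alpha\le r_k.\tag{7}$$
To see that this is possible, note that
$$L_k(n,\alpha)\le1+L_k(n,r_k)=1+\big(R_n(g_k)\|w_k\|_{r_k}^n\big)^{r_k}\cdot\frac{Y_n(r_k)}{\|w_k\|_{r_k}^{nr_k}} .$$
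The first factor of the product does not depend on $D_k$. It is almost surely bounded in $n$ by the strong law, since $\log\|w_k\|_{r_k}<\kappa_k$. By the maximal inequality for martingales, the second factor ever exceeds $x$ with probability at most $1/x$. When $s_k=1$, statement (7) is vacuous.

*Step 2: weights and sample sizes.* The number $B_k=\max(2,\max v_k)$ bounds all ratios $f/f_0$ in block $k$. Put $\pi_0=n_0=1$, and suppose that the earlier blocks have been fixed. Set
$$\pi_k=2^{-k}\pi_{k-1}B_k^{-kn_{k-1}}.$$
By the strong law and (4), we can choose $n_k>n_{k-1}$ such that, with probability at least $1-2^{-k}$, both
$$R_{n_k}(f)\le\pi_k\quad\text{for every }f\text{ in blocks }1,\ldots,k-1\tag{8}$$
and
$$\rho_kR_{n_k}(g_k)\|w_k\|_{s_k}^{n_k}\ge\|v_k\|_{t_k}^{n_k}\quad\text{if }s_k>1.\tag{9}$$

Put $D_k=2^kn_k^2$. This fixes the atoms of $\Lambda_k$, each of which has $K(f_0,f)\ge\lambda_k^2/9$ by (5). So there is $m_k\ge n_k$ such that, with probability at least $1-2^{-k}$,
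$$R_n(f)\le e^{-n\lambda_k^2/10}\quad\text{for all }n>m_k\text{ and all atoms }f\text{ of }\Lambda_k.\tag{10}$$

Put $D_k'=2^km_k^2$. By (2), with probability at least $1-2^{1-k}$, we have for all $\alpha>0$ and $n\le m_k$
$$L_k(n_k,\alpha)=\big(R_{n_k}(g_k)\|w_k\|_\alpha^{n_k}\big)^\alpha,\qquad G_k(n,\alpha)=\|v_k\|_\alpha^{n\alpha}.\tag{11}$$

Now define
$$\Pi=c\sum_{k\ge1}\pi_k(\rho_k\Lambda_k+\Gamma_k),$$
where $c$ is the normalizing constant. Assertion (i) follows from (5) and (6). For $n\le n_{l-1}$ and $\alpha\le l$,
$$\pi_l\big(\rho_lL_l(n,\alpha)+G_l(n,\alpha)\big)\le2\pi_lB_l^{ln_{l-1}}=2^{1-l}\pi_{l-1},\tag{12}$$
which proves (ii).

By the Borel-Cantelli lemma, almost surely (7)–(11) hold for all large $k$. Fix a sample path on which this is so, on which Lemma 1 holds, and on which $R_n(f)\to0$ exponentially for each of the countably many atoms of $\Pi$. Lemma 1 settles all $\alpha<1$, so let $\alpha\ge1$.

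*Step 3: powers outside $S$.* Suppose $\alpha\notin S$. By Lemma 2(a), there are infinitely many $k$ with $\alpha\in[s_k,t_k]$ and with the same value $\lambda_k=\lambda$. For all large such $k$,
$$\rho_kL_k(n_k,\alpha)\ge G_k(n_k,\alpha)\ge1.$$
If $s_k=1$, this follows from (4) and (11). If $s_k>1$, it follows from (9), (11) and $\rho_k\ge\rho_k^\alpha$.

By (8), the earlier blocks contribute at most $2c\pi_k$ to $Z_{n_k}(\alpha)$. By (12), the later blocks contribute at most $c\pi_k$ once $k\ge\alpha$. Hence
$$Z_{n_k}(\alpha)\le5c\pi_k\rho_kL_k(n_k,\alpha).\tag{13}$$
Together with (5), this gives $Q_{n_k}^\alpha(A_{\lambda/3})\ge1/5$.

*Step 4: powers in $S$.* Suppose $\alpha\in S$, and fix $\varepsilon>0$. The set $\mathcal K=\{k:2\sqrt{\lambda_k}\ge\varepsilon\}$ involves only finitely many levels. By Lemma 2(b), every sufficiently large $k_0$ has the following property: for $k\ge k_0$, statements (7)–(11) hold, $2^{1-k}<\varepsilon^2$, and $\alpha\notin(r_k,u_k)$ if $k\in\mathcal K$.

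By (5) and (6), among the blocks with $k\ge k_0$, only the measures $\Lambda_k$ with $k\in\mathcal K$ can charge $A_\varepsilon$. For such $k$ there are three cases.

- If $n>m_k$, then (10) gives $L_k(n,\alpha)\le e^{-n\varepsilon^4/160}$.
- If $n\le m_k$ and $\alpha\le r_k$, then (7) and (11) give $\rho_kL_k(n,\alpha)\le2^{-k_0}G_k(n,\alpha)$.
- If $n\le m_k$ and $\alpha\ge u_k$, then (3), (5) and (11) give $L_k(n,\alpha)\le2^{n\alpha}\le2^{-n}G_k(n,\alpha)$.

The blocks with $k<k_0$ contain finitely many densities, so their contribution is exponentially small. Summing over $k$, we find $d>0$ such that
$$Z_n(\alpha,A_\varepsilon)\le(2^{-k_0}+2^{-n})Z_n(\alpha)+O(e^{-nd}).$$
Lemma 1(a) yields $\limsup_nQ_n^\alpha(A_\varepsilon)\le2^{-k_0}$, and $k_0$ can be taken arbitrarily large. □

Theorems 1 and 2 together answer the question of the introduction.

**Corollary 1.** *Suppose that $F_0$ has no atoms, and let $1\le p\le\infty$. For $S\subset(0,\infty)$ the following are equivalent.*

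(i) *$S=\mathcal C(\Pi)$ for some prior which satisfies $(M_p)$ and has $f_0$ in its Kullback-Leibler support.*

(ii) *$S$ is an $F_{\sigma\delta}$ set, $(0,1)\subset S$, and $S\cap(0,p)$ is an interval.*

For $p=1$ we may take $S=(0,\infty)\setminus\{1\}$, so that the ordinary posterior is the only inconsistent member of the family. We may also arrange that a power $\alpha\ge1$ is consistent exactly when it is rational, or exactly when it is irrational. For $p=\infty$ the possible sets are $(0,a)$ with $1\le a\le\infty$ and $(0,a]$ with $1\le a<\infty$.

## 4 Applications

### 4.1 Information gain

Consider the information gain per observation,
$$J_n(\alpha)=\frac1n\int\log\frac{dQ_n^\alpha}{d\Pi}\,dQ_n^\alpha .$$
It depends only on the prior and the data. It is nondecreasing in $\alpha$ on any open interval where $Z_n$ is finite, since its derivative is $\alpha/n$ times the $Q_n^\alpha$-variance of $\log R_n$.

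The lower bound in the next theorem is essentially the information inequality of Zhang (2006). The upper bound turns it into a criterion for consistency.

**Theorem 3.** *Let $f_0$ be in the Kullback-Leibler support of $\Pi$, let $(M_p)$ hold with $p>1$, and let $0<a<b<p$. There are constants $c,\theta>0$ such that almost surely, uniformly in $\alpha\in[a,b]$,*
$$\tfrac12e_n(\alpha)-o(1)\le J_n(\alpha)\le c\,e_n(\alpha)^{\theta/2}+o(1).$$
*In particular, a power $\alpha<p$ is consistent if and only if $J_n(\alpha)\to0$ almost surely.*

*Proof.* Fix $0<\gamma<p$. The integral $\int R_n(f)^\gamma\|f/f_0\|_\gamma^{-n\gamma}\,\Pi(df)$ has mean one, so almost surely it is at most $n^2$ for large $n$. Apply the inequality
$$\int\varphi\,dQ\le\int\log\frac{dQ}{d\Pi}\,dQ+\log\int e^\varphi\,d\Pi$$
with $Q=Q_n^\alpha$ and with $\varphi$ the logarithm of the integrand above. This gives
$$\frac\gamma n\int\log R_n\,dQ_n^\alpha\le J_n(\alpha)+\gamma\int\log\|f/f_0\|_\gamma\,Q_n^\alpha(df)+\frac{2\log n}n.$$
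The left side is finite, because $Z_n$ is almost surely finite at a power above $b$. By Lemma 1(a),
$$\frac\alpha n\int\log R_n\,dQ_n^\alpha=J_n(\alpha)+\frac1n\log Z_n(\alpha)\ge J_n(\alpha)-o(1).$$
Therefore, uniformly in $\alpha\in[a,b]$,
$$\Big(\frac\gamma\alpha-1\Big)J_n(\alpha)\le\gamma\int\log\|f/f_0\|_\gamma\,Q_n^\alpha(df)+o(1).$$

For $\gamma=\frac12$, the left side is at least $-J_n(\alpha)$ and the right side is at most $-\frac12e_n(\alpha)+o(1)$. This is the lower bound. For $\max(1,b)<\gamma<p$, inequality (1) and Jensen's inequality bound the right side by $\gamma c_\gamma e_n(\alpha)^{\theta/2}+o(1)$. This is the upper bound. □

By uniformity, the criterion also applies to powers in $[a,b]$ chosen from the data. It cannot be extended to $\alpha=p<\infty$. Indeed, for the prior of Theorem 2 with $S=(0,1)\cup[p,\infty)$, we have $e_n(p)\to0$, while $J_n(p)\ge J_n(1)$ does not tend to zero.

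### 4.2 Powers close to one

Walker et al. (2005) and Bariletto and Walker (2025) relate posterior inconsistency to densities with exponentially large likelihood ratios. Under $(M_p)$ the exponent can be identified.

Put $\ell_n=\log(d\Pi_n/d\Pi)$. Xing and Ranneby (2008a) introduced the measures
$$\widetilde Q_n^\alpha(df)=\frac{R_n(f)^\alpha\,\Pi(df)}{Z_n(1)^\alpha}=e^{-(1-\alpha)\ell_n(f)}\,\Pi_n(df)$$
and asked how closely they follow $\Pi_n$ as $\alpha\uparrow1$. We can describe them when $1-\alpha$ is of order $1/n$.

**Theorem 4.** *Let $f_0$ be in the Kullback-Leibler support of $\Pi$, and let $(M_p)$ hold with $p>1$. Whether or not the posterior is consistent, almost surely*
$$\int\Big|\frac{\ell_n(f)}n-K(f,f_0)\Big|\,\Pi_n(df)\to0.\tag{14}$$
*Moreover, for each $t>0$, the total variation of*
$$\widetilde Q_n^{1-t/n}(df)-e^{-tK(f,f_0)}\,\Pi_n(df)$$
*tends to zero almost surely. The posterior is consistent if and only if $\widetilde Q_n^{1-1/n}(\mathbb F)\to1$ almost surely.*

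Note that by (14) the statistic $J_n(1)$ estimates the posterior mean of the error $K(f,f_0)$, even when that error does not vanish.

*Proof.* Put $\lambda_0=\min(1,p-1)$. We may assume $M\ge1$. For $\Pi$-almost every $f$, condition $(M_p)$ gives
$$\int_{\{f>0\}}f\,e^{\lambda_0|\log(f/f_0)|}\,d\mu\le M^2+1 .$$
Hence, by Taylor's formula, there is a constant $c$ independent of $f$ such that
$$\int_{\{f>0\}}f\,e^{\lambda\{\log(f/f_0)-K(f,f_0)\}}\,d\mu\le e^{c\lambda^2}\qquad\text{for }|\lambda|\le\lambda_0/2.$$

Write $\Delta_n(f)=\log R_n(f)-nK(f,f_0)$, and fix $0<\lambda\le\lambda_0/2$. Fubini's theorem yields
$$E\int_{\{R_n>0\}}R_n\,e^{\lambda|\Delta_n|}\,d\Pi\le2e^{cn\lambda^2}.$$
By the Borel-Cantelli lemma and Jensen's inequality, almost surely for large $n$,
$$\lambda\int|\Delta_n|\,d\Pi_n\le\log(2n^2)+cn\lambda^2-\log Z_n(1).$$
Divide by $n\lambda$, use Lemma 1(b), and let $\lambda\downarrow0$ along a sequence. Since $\ell_n=\log R_n-\log Z_n(1)$, we obtain (14).

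For real $x$ and $y\ge0$,
$$|e^{-tx}-e^{-ty}|\le t|x-y|+(e^{-tx}-1)1_{\{x<0\}}.$$
Take $x=\ell_n(f)/n$ and $y=K(f,f_0)$, and integrate with respect to $\Pi_n$. The first term tends to zero by (14). For $n>t$, the second contributes at most
$$\sup_{0\le r\le1}\big(r^{1-t/n}-r\big)\le t/n.$$
This proves the statement on total variation.

It follows that $\widetilde Q_n^{1-1/n}(\mathbb F)\to1$ exactly when $K(f,f_0)\to0$ in $\Pi_n$-probability. This is equivalent to $e_n(1)\to0$. Indeed, for $1<\gamma<p$, Jensen's inequality and (1) give
$$H(f_0,f)^2\le K(f,f_0)\le\frac{\gamma}{\gamma-1}\log\|f/f_0\|_\gamma\le\frac{\gamma c_\gamma}{\gamma-1}H(f_0,f)^\theta .\qquad\square$$

### 4.3 The pseudoposterior mean

Let $f_n^\alpha=\int f\,Q_n^\alpha(df)$. Averaging can remove the oscillations of individual densities, so this estimator might be expected to behave better than the pseudoposterior itself. For the priors of Section 3 and $\alpha>1$, it does not.

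**Proposition 1.** *Let $\Pi$ be the prior constructed in Theorem 2, and let $\alpha\ne1$. Then $H(f_0,f_n^\alpha)\to0$ almost surely if and only if $\alpha\in S$. For $\alpha\notin S$, even the probability of the fixed set $\{\xi=1\}$ is estimated inconsistently.*

*Proof.* For $\alpha\in S$, convexity gives $H(f_0,f_n^\alpha)^2\le e_n(\alpha)\to0$.

Let $\alpha\notin S$, so that $\alpha>1$. We have $\int\xi f\,d\mu=\delta_k\ge0$ for the atoms of $\Lambda_k$. The same integral is zero for $f_0$ and for the atoms of $\Gamma_k$. Along the indices of Step 3, inequality (13) therefore gives
$$\int\xi f_{n_k}^\alpha\,d\mu\ge\delta_k/5.$$
Along these indices $w_k$ is a fixed function $w$, and $s_k\to\alpha$. Hence
$$\liminf\delta_k^2\ge\lim\big(1-\|w\|_{s_k}^{-1}\big)=1-\|w\|_\alpha^{-1}>0 .\qquad\square$$

## 5 Discussion

A power above one rewards densities that happen to have peaks at the observations. A density can have very high peaks and still be close to $f_0$ in Hellinger distance, and such densities can restore consistency at a large power after it has been lost at a smaller one. Condition $(M_p)$ rules out this mechanism below $p$. For nonatomic $F_0$, Theorem 2 shows that it imposes nothing from $p$ onwards. Without such a condition, consistency or inconsistency at one power $\alpha\ge1$ implies nothing about any other.

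Our priors are built for a given $f_0$. We have not determined whether a prior in common use can have a disconnected set of consistent powers. The corresponding classifications for true distributions with atoms, and for the weak topology, are also left open.
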